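# Weighted Model Counting in FO² without Subtraction: Lower Bounds for the Closed Form Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Malhotra and Serafini gave a closed form for Weighted First-Order Model Counting (WFOMC) in FO² that handles cardinality constraints and cardinality-dependent weights. For universal sentences it uses no negative numbers. We show how little it can be improved by monotone arithmetic circuits, which neither subtract nor divide. For every $d\ge2$ and $\varepsilon>0$ there are a sentence and a nonnegative weight on cardinalities for which the closed form has $\Theta(n^d)$ terms and every monotone circuit has size at least $n^{d-\varepsilon}$. With subtraction, $O(n\log n)$ operations suffice. The proof gives degree-$d$ polynomials in $N$ variables with circuits of size $O(N)$ and monotone complexity at least $N^{d-\varepsilon}$, where the previous separation reached $N^{\Omega(d)}$. This weight is found by the probabilistic method. We also prove explicit separations with smaller, but still unbounded, exponents, for polynomial weights and for symmetric weights with cardinality constraints.

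## 1 Introduction

Many inference problems in statistical relational learning reduce to WFOMC, the task of adding up the weights of the models of a sentence on a domain of size $n$. For a fixed sentence of FO², the two-variable fragment, this takes polynomial time. The degree of the polynomial depends on the sentence and is often large.

Malhotra and Serafini [1] express the count as a sum over cardinality configurations. A cardinality constraint removes terms from the sum, and a weight on cardinalities multiplies them. They present it as an advantage that this needs no Fourier transform, interpolation, or negative or complex weights.

We ask how much faster a method can be if it keeps this advantage. We count arithmetic operations. The symmetric weights are the inputs, while the sentence, the weight on cardinalities and $n$ are fixed in advance. A method that only adds and multiplies nonnegative quantities, in an order that does not depend on the inputs, is then a *monotone circuit*. Our results are unconditional:

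1. *In the worst case, the closed form is optimal among monotone circuits up to a factor $n^\varepsilon$, even on instances that subtraction makes almost linear.* For each $d\ge2$ there is a weight, not given explicitly, for which the closed form costs $O(n^d)$, monotone circuits need $n^{d-\varepsilon}$, and general circuits need only $O(n\log n)$. The lower bound survives changing the weight by a prescribed polynomial factor (Theorem 2).
2. *The gap between monotone and general circuits is almost as large as possible in every constant degree.* There are polynomials of degree $d$ in $N$ variables with circuits of size $O(N)$ and monotone complexity at least $N^{d-\varepsilon}$ (Theorem 1). Up to the factor $N^\varepsilon$, this answers a question of Cavalar et al. [13].
3. *A fixed polynomial weight already gives an unbounded gap in the exponent.* For infinitely many $d$, an explicit squared polynomial in the cardinalities separates $O(n\log n)$ from $n^{\Omega(d)}$ (Theorem 3).
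4. *So do symmetric weights with cardinality constraints.* Adapting a construction of Arenas et al. [14], we separate $O(n^3)$ from any prescribed power of $n$ (Theorem 4).

After reviewing related work, we reduce circuits for WFOMC to circuits for set-multilinear polynomials. We then prove the main result, and finish with the two explicit constructions.

## 2 Related work

Polynomial-time WFOMC for universal FO² is due to Van den Broeck [2]. Existential quantifiers were added in [3] by means of negative weights, and Beame et al. [4] gave a closed form. Kazemi et al. [5] argued for avoiding negative weights. Kuželka expressed count distributions with complex weights [6] and treated cardinality constraints by interpolation [7]. The source of our question [1] replaces both devices with nonnegative sums. Tóth and Kuželka [8] study upper bounds on the degree of the running time.

Valiant [9] proved that subtraction can shrink arithmetic circuits exponentially. In constant degree $d$, the closest result is that of Cavalar et al. [13, Theorem 1.2]. They give explicit polynomials with depth-three circuits of size $O(N\log^2N)$ and monotone complexity $(N/d)^{\Omega(d)}$, and ask whether $\Omega(\binom Nd)$ can be reached. For $d=2$, an almost quadratic gap follows from known circulant matrices without large all-ones submatrices; see [12]. Kwan, Sauermann and Zhao [15] obtain matrices of rank $N^{o(1)}$ that have no large positive submatrix, by multiplying squared affine functions. Our matrices have the same general shape.

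Several of our tools are borrowed. Sidon sets and thin sets were used for monotone lower bounds by Schnorr [10] and by Gashkov and Sergeev [11]. Cutting a circuit into balanced rectangles, and bounding these by discrepancy on an expander, follows [16,17]. The second-moment estimate in Lemma 5 comes from the Fourier proofs of projection theorems [18].

Compared with [13], Theorem 1 gives up explicitness and obtains the best possible exponent up to $\varepsilon$. Balanced rectangle covers cannot do this, since every subset of $[q]^d$ is a union of $q^{\lceil d/3\rceil}$ balanced rectangles. We instead cut each parse tree at a place that depends on the monomial it produces.

## 3 Circuits for WFOMC

A *circuit* has variables and real constants as inputs, and gates $+$ and $\times$ with two arguments. Its *size* is its number of nodes. It is *monotone* if all its constants are nonnegative. Each $n$ may have its own circuit. Asymptotic notation treats everything except $n$, $q$ and $L$ as fixed.

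Let $\Phi_d$ be the universal FO² sentence which says that every element satisfies exactly one of $A_0,\dots,A_d$, and that
$$\forall x\forall y.\ \bigwedge_{i=0}^d\big(R_i(x,y)\leftrightarrow A_i(x)\wedge A_i(y)\big).$$
Give true atoms of $A_i$ and $R_i$ the weights $u_i$ and $v_i$, and false atoms the weight 1. A *count weight* is a nonnegative function $w$ of the cardinalities $k_i=|A_i|$, and it multiplies the weight of each model. For this instance the closed form of [1] is
$$Z_n[w]=\sum_{k_0+\dots+k_d=n}\binom{n}{k_0,\dots,k_d}\,w(\mathbf k)\prod_{i=0}^d u_i^{k_i}v_i^{k_i^2}.\tag{1}$$
It has $\binom{n+d}{d}$ terms. Evaluating them one at a time gives a monotone circuit of size $O(n^d)$.

**Definition 1.** A function has *rank at most $r$* if it can be written as $\sum_{t=1}^r\prod_i f_{t,i}(k_i)$ with real-valued functions $f_{t,i}$.

Rank is submultiplicative under pointwise products, and every polynomial has finite rank.

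**Example 1.** The two non-symmetric weights used as illustrations in [1] are $(k_1-k_0)^2$ and $1+(-1)^{k_1}$. They have rank at most 3 and 2. Both are nonnegative, but the obvious decompositions involve negative numbers.

**Lemma 1.** *If $w$ has finite rank, then $Z_n[w]$ has circuits of size $O(n\log n)$.*

*Proof.* $Z_n[w]$ is $n!$ times the coefficient of $Y^n$ in
$$\sum_{t=1}^r\prod_{i=0}^d\ \sum_{k=0}^n\frac{f_{t,i}(k)}{k!}\,u_i^kv_i^{k^2}\,Y^k .$$
The coefficients of the inner sums cost $O(n)$ operations. The products are computed by the fast Fourier transform, with complex numbers stored as pairs of reals. ∎

For a finite set $W$ and a function $T:W^d\to\mathbb R_{\ge0}$, put
$$F_T=\sum_{\mathbf k\in W^d}T(\mathbf k)\,X_{1,k_1}\cdots X_{d,k_d}.$$
A set of vectors is *Sidon* if each nonzero vector is the difference of at most one ordered pair of its elements. The parabola $\{(k,k^2)\}$ is Sidon.

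**Lemma 2.** *Let $S$ be a finite Sidon set of exponent vectors, and let $\mathbf y_1,\dots,\mathbf y_p$ be disjoint blocks of variables. A monotone circuit of size $s$ for $\sum_{\mathbf a\in S^p}T(\mathbf a)\prod_i\mathbf y_i^{a_i}$ yields a monotone circuit of size $O(ps)$ for $\sum_{\mathbf a\in S^p}T(\mathbf a)\prod_iX_{i,a_i}$.*

*Proof.* Remove the nodes that compute zero or do not feed the output. For a node $g$, let $U_i(g)$ be the set of exponents of $\mathbf y_i$ in its monomials. Nothing cancels, so $U_i$ is a union at a sum gate and a sumset at a product gate. Hence every $U_i(g)$ has a translate inside $S$.

Call $i$ *active* at $g$ if $|U_i(g)|\ge2$. By the Sidon property the translate is then unique, and we label each element of $U_i(g)$ by its image in $S$. Obtain $\hat g$ from $g$ by replacing $\mathbf y_i^a$ with $X_{i,\mathrm{label}(a)}$ for active $i$, and with 1 for inactive $i$.

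At an input, $\hat g$ is a constant. If $g=g_1g_2$, no $i$ is active at both factors, since $U_i(g_1)$ would then have two translates inside $S$. Labels agree by uniqueness, so $\hat g=\hat g_1\hat g_2$. If $g=g_1+g_2$, then likewise $\hat g=m_1\hat g_1+m_2\hat g_2$, where the monomial $m_j$ has one variable for each block active at $g$ but not at $g_j$. At the output, we multiply by the variable of each inactive block. ∎

**Corollary 1.** *Let $W\subseteq\mathbb N$ satisfy $d\cdot\max W\le n$, and let $T(k_1,\dots,k_d)=w(n-\sum_{i\ge1} k_i,k_1,\dots,k_d)$ on $W^d$. A monotone circuit of size $s$ for $Z_n[w]$ yields one of size $O(s+n)$ for $F_T$.*

*Proof.* Apply Lemma 2 to the parabola. Replace $X_{0,k}$ with $k!/n!$. For $i\ge1$, replace $X_{i,k}$ with $k!\,X_{i,k}$ if $k\in W$, and with 0 otherwise. ∎

Now consider a monotone circuit of size $s$ for $F_T\neq0$, pruned as in Lemma 2. Since nothing cancels, each node $g$ has a set $I_g\subseteq[d]$ such that each of its monomials is a product of one variable $X_{i,\cdot}$ for every $i\in I_g$. The two arguments of a product gate have disjoint sets.

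A *parse tree* is obtained by unfolding the circuit from the output, keeping both arguments of each product and one argument of each sum. Its weight is the product of its constants, and $T(\mathbf k)$ is the total weight of the parse trees that produce the monomial of $\mathbf k$. A node with $I_g\ne\emptyset$ occurs at most once in a parse tree.

For such a node, the total weight of the parse trees of $\mathbf k$ that contain $g$ factors as $\mathrm{in}_g(\mathbf k)\,\mathrm{out}_g(\mathbf k)$. The first factor accounts for the subtree at $g$ and depends only on the coordinates in $I_g$. The second accounts for the rest of the tree and depends only on the other coordinates. Write $\mathbf k\circ\mathbf k'$ for the tuple that agrees with $\mathbf k$ on $I_g$ and with $\mathbf k'$ elsewhere. Then
$$\mathrm{in}_g(\mathbf k)\,\mathrm{out}_g(\mathbf k')\le T(\mathbf k\circ\mathbf k').\tag{2}$$

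**Lemma 3.** *Let $d\ge2$. Every $\mathbf k$ with $T(\mathbf k)>0$ has a parse tree in which all nodes with $I_g\neq\emptyset$ satisfy*
$$\mathrm{in}_g(\mathbf k)\,\mathrm{out}_g(\mathbf k)\ge T(\mathbf k)/(2s).\tag{3}$$
*This tree contains a balanced node, that is, one with $d/3\le|I_g|\le2d/3$.*

*Proof.* The parse trees that contain a node violating (3) have total weight at most $T(\mathbf k)/2$. To find a balanced node, descend from the root, always to a child with the largest $|I_g|$, until $|I_g|\le 2d/3$. ∎

In each lower bound we choose a set $\Gamma$ of tuples with $T>0$ and fix one such tree for each of them. We write $\Gamma_g$ for the set of $\mathbf k\in\Gamma$ whose tree contains $g$.

## 4 WFOMC for Weights of Finite Rank

By (2) and (3), tuples that share a node can be recombined without making the weight very small. We build a weight for which recombining many tuples almost always lands close to a zero of one of its factors. The first lemma says that a nearly band-limited function with several nearby zeros is small between them.

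**Lemma 4.** *Let $f:\mathbb R\to\mathbb R$ be continuous and integrable, with integrable Fourier transform satisfying $|\hat f|\le1$. Let $B>0$ and $e=\int_{|\alpha|>B}|\hat f(\alpha)|\,d\alpha$. Suppose $f$ has $z\ge1$ zeros in an interval of length $\ell$, pairwise at distance at least $\eta\ell$, where $0<\eta\le1$. Then on that interval*
$$|f|\le(z+1)\,\eta^{-z}e+B\,(B\ell)^z.$$

*Proof.* Split the Fourier inversion integral at $|\alpha|=B$ to get $f=f_1+f_2$, with $|f_1^{(z)}|\le B^{z+1}$ and $|f_2|\le e$. At the zeros, $|f_1|\le e$. The polynomial interpolating $f_1$ at these points is therefore at most $z\eta^{-z}e$ in absolute value on the interval. The interpolation error is at most $B^{z+1}\ell^z$. ∎

For positive integers $m$ and $L$, a *test* is the random affine function $P(x)=\langle\xi,x\rangle-y$ on $\mathbb R^m$. Here $\xi$ is a standard Gaussian vector, and $y$ is independent of $\xi$ and uniform in $[-2L^2,2L^2]$. Put $\tau=L^{-2}$.

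**Lemma 5.** *Let $z\geq1$ be an integer, let $0<\sigma\le\tau$, and let $\sigma^{-2}L^{2z^2+2z}\le D\le \exp(L^2/2)$. Every set $S\subset\mathbb Z^m$ of $D$ points contains a point $x_S$ such that*
$$\Pr\big[\,\tau\le P(x_S)\le2\tau\ \text{ and }\ |P(x)|\ge\sigma\text{ for all }x\in S\,\big]\le C L^{-z},\tag{4}$$
*where $C$ depends only on $z$.*

*Proof.* We bound the average of the probability over the choice of $x_S\in S$. Fix $\xi$, and let $\nu$ be the distribution of $\langle\xi,x\rangle$ for a uniform $x\in S$. With $\psi(t)=\max(0,1-|t|)$, define
$$f(y)=\int\sigma^{-1}\psi\big((y-t)/\sigma\big)\,d\nu(t),\qquad e(\xi)=\int_{|\alpha|>L}|\hat f(\alpha)|\,d\alpha.$$
The second condition in (4) says that $y$ lies in the zero set $N$ of $f$.

Cut $[-2L^2,2L^2]$ into intervals of length $\tau$, and condition on $y\in I=[a,a+\tau]$. The first condition in (4) then requires $\langle\xi,x_S\rangle\in[a+\tau,a+3\tau]$. Since $\sigma\le\tau$, this interval has $\nu$-measure at most $\int_{I^*}f$, where $I^*=[a,a+4\tau]$. So the averaged conditional probability is at most
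$$\frac{|N\cap I|}{\tau}\cdot\min\Big(1,\int_{I^*}f\Big).$$

If $|N\cap I|\le L^{-z}\tau$, this is at most $L^{-z}$. Otherwise we can greedily pick $z$ points of $N\cap I$ at pairwise distance at least $L^{-z}\tau/(2z)$. Apply Lemma 4 on $I^*$, with $B=L$, $\ell=4\tau$ and $\eta=L^{-z}/(8z)$. It gives
$$\int_{I^*}f=O\big(L^{z^2}e(\xi)+L^{-z}\big).$$

It remains to average over $\xi$. Distinct points of $S$ are at distance at least 1, so for $|\alpha|>L$,
$$\mathbb E|\hat\nu(\alpha)|^2=\frac1{D^2}\sum_{x,x'\in S}\exp\big(-\alpha^2\|x-x'\|^2/2\big)\le\frac2D .$$
Moreover $\hat f(\alpha)=\hat\nu(\alpha)\hat\psi(\sigma\alpha)$, where $\hat\psi\ge0$ and $\int\hat\psi=2\pi$. Hence $\mathbb E\,e(\xi)\le2\pi\sigma^{-1}\sqrt{2/D}=O(L^{-z^2-z})$. ∎

The first condition in (4) alone has probability about $L^{-4}$ when $x_S\in[L]^m$, whereas $z$ can be any constant. Repeating the test turns this difference into the following matrix.

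**Proposition 1.** *Let $0<\delta<1$ and let $\beta\ge1$ be an integer. There is $r$ such that for all large $q$ there are a $q\times q$ matrix $G$, a number $0<\lambda\le1/q$ and a set $E$ of positions with these properties:*

*(a) $G$ is the entrywise square of a matrix of rank at most $r$, and $G\le1$ everywhere.*

*(b) $|E|\ge q^{2-\delta}$, and $G\ge\lambda$ on $E$.*

*(c) If $G\ge\lambda^\beta$ on a rectangle $A\times B$, then at most $q^\delta$ rows $a\in A$ have more than $q^\delta$ positions of $E$ in $\{a\}\times B$.*

*Proof.* Choose an integer $z\ge(30\beta+5)/\delta$, and set
$$m=z^3,\quad J=3z^2,\quad L=\lceil q^{1/m}\rceil,\quad \lambda=L^{-10zJ},\quad\sigma=L^{-5\beta J},\quad D=L^{(30\beta+4)z^2}.$$
For large $q$ we have $\lambda\le1/q$ and $D\le q^\delta$, and the hypotheses of Lemma 5 hold.

Assign distinct points $x_a\in[L]^m$ to the rows. For each column $b$ draw $J$ tests $P_{b,1},\dots,P_{b,J}$, all independently. Define
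$$G(a,b)=\prod_{l=1}^J\Big(\frac{P_{b,l}(x_a)}{3L^2}\Big)^{2z},\qquad E=\{(a,b):\tau\le P_{b,l}(x_a)\le2\tau\text{ for all }l\}.$$
We show that each of (a), (b) and (c) holds with probability $1-o(1)$.

*(a)* Each column of $G$ is the square of a polynomial of degree $3m$ in $x_a$, so we may take $r=\binom{4m}m$. With probability $1-o(1)$, all coordinates of all the Gaussian vectors have absolute value at most $L/m$. Then $|P_{b,l}(x_a)|\le3L^2$, so every factor of $G$ is at most 1. In that case we also have
$$G(a,b)\ge\lambda^\beta\ \Longrightarrow\ |P_{b,l}(x_a)|\ge\lambda^{\beta/(2z)}=\sigma\ \text{ for all }l.\tag{5}$$

*(b)* On $E$ we have $G\ge(3L^4)^{-2zJ}\ge\lambda$. Given $|\langle\xi,x_a\rangle|\le L^2$, which has probability at least $1/2$, a test sends $x_a$ into $[\tau,2\tau]$ with probability $1/(4L^4)$. So each position lies in $E$ with probability at least $L^{-5J}\ge2q^{-\delta}$. The columns contribute to $|E|$ independently, and each contributes at most $q$. Thus $\mathrm{Var}|E|\le q\,\mathbb E|E|$, and Chebyshev's inequality gives (b).

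*(c)* For each set $S$ of $D$ rows, fix the row $x_S$ given by Lemma 5. Call a column *bad for $S$* if all its $J$ tests satisfy the event in (4). This has probability at most $C^JL^{-3m}\le C^Jq^{-3}$, independently for different columns. The probability that some $S$ has $D$ bad columns is therefore at most
$$q^D\cdot q^D\cdot(C^Jq^{-3})^D=o(1).$$
Suppose no $S$ has $D$ bad columns, and that some $A\times B$ violates (c). Let $S$ consist of $D$ of its offending rows. The row $x_S$ meets $E$ in more than $D$ columns of $B$. By (5) all these columns are bad for $S$, a contradiction. ∎

**Theorem 1.** *Let $d\ge2$ and $c\ge0$ be integers, and let $0<\varepsilon<1$. There is $r$ such that for all large $q$ there is a function $T$ on $\mathbb Z_q^d$ with these properties:*

1. *$T$ is the square of a function of rank at most $r$. In particular, $F_T$ is a sum of $r^2$ products of linear forms and has circuits of size $O(q)$.*
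2. *Whenever $q^{-c}T\le T'\le T$, every monotone circuit for $F_{T'}$ has size at least $q^{d-\varepsilon}$.*

*Proof.* Apply Proposition 1 with $\delta=\varepsilon/(2d^2)$ and $\beta=2(d^2+d+c)$, indexing rows and columns by $\mathbb Z_q$. For shifts $a_{ij},b_{ij}\in\mathbb Z_q$, define
$$T(\mathbf k)=\prod_{i\ne j}G(k_i+a_{ij},\,k_j+b_{ij}),$$
where the product is over ordered pairs. Part 1 follows from (a).

Let $\Gamma$ be the set of tuples for which all these positions lie in $E$. For independent uniform shifts, a given tuple lies in $\Gamma$ with probability $(|E|/q^2)^{d(d-1)}$. So we can fix shifts with
$$|\Gamma|\ge q^{d-\delta d^2}.$$
On $\Gamma$ we have $T\ge\lambda^{d^2}$.

Take a monotone circuit of size $s$ for $F_{T'}$. We may assume $2s\le q^d$. Fix parse trees for $\Gamma$ by Lemma 3.

*Step 1: each node gives rectangles on which $G$ is large.* Let $I_g\neq\emptyset$. By (3), every $\mathbf k\in\Gamma_g$ satisfies
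$$\mathrm{in}_g(\mathbf k)\,\mathrm{out}_g(\mathbf k)\ge q^{-d-c}\lambda^{d^2}\ge\lambda^{\beta/2}.$$
For $\mathbf k,\mathbf k'\in\Gamma_g$, inequality (2) and $T'\le T\le1$ now give
$$T(\mathbf k\circ\mathbf k')\ge T'(\mathbf k\circ\mathbf k')\,T'(\mathbf k'\circ\mathbf k)\ge\mathrm{in}_g(\mathbf k)\,\mathrm{out}_g(\mathbf k')\,\mathrm{in}_g(\mathbf k')\,\mathrm{out}_g(\mathbf k)\ge\lambda^\beta.$$
Every factor of $T$ is at most 1. So for $i\in I_g$ and $j\notin I_g$ we have $G\ge\lambda^\beta$ on the rectangle
$$\{k_i+a_{ij}:\mathbf k\in\Gamma_g\}\times\{k_j+b_{ij}:\mathbf k\in\Gamma_g\}.$$

*Step 2: few values have many continuations.* For $i\in I_g$, let $Y_{g,i}$ be the set of values $a$ with the following property: for some $j\notin I_g$, the tuples $\mathbf k\in\Gamma_g$ with $k_i=a$ take more than $q^\delta$ different values in coordinate $j$. Each of these values gives a position of $E$ in one row of the rectangle above. By (c),
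$$|Y_{g,i}|\le dq^\delta.$$
Call $\mathbf k\in\Gamma_g$ *popular at $g$* if $k_i\in Y_{g,i}$ for all $i\in I_g$. This holds vacuously when $I_g=\emptyset$. It fails at the output, where all the sets $Y_{g,i}$ are empty.

*Step 3: charging tuples to nodes.* For $\mathbf k\in\Gamma$, descend its parse tree from the root, moving to a child at which $\mathbf k$ is not popular for as long as there is one. Charge $\mathbf k$ to the node $g$ where this stops. Then $\mathbf k$ is not popular at $g$, but is popular at every child of $g$ in the tree.

We count the tuples charged to $g$. There are at most $2(dq^\delta)^{|I_g|}$ choices for their coordinates in $I_g$:

- If $g$ is a variable, there is one choice.
- If $g$ is a sum, $\mathbf k$ is popular at one of the two arguments, and both have index set $I_g$.
- If $g$ is a product, $\mathbf k$ is popular at both arguments, and their index sets partition $I_g$.

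Fix these coordinates. One of them has $k_i\notin Y_{g,i}$, so each coordinate outside $I_g$ has at most $q^\delta$ possible values. Hence at most $2d^dq^{\delta d}$ tuples are charged to any node, and
$$s\ge\frac{q^{d-\delta(d^2+d)}}{2d^d}\ge q^{d-\varepsilon}$$
for large $q$. ∎

The polynomial $F_T$ has degree $d$ and $N=dq$ variables, which gives the second claim of the introduction. We now return to WFOMC.

**Theorem 2.** *Let $d\ge2$ and $c\ge0$ be integers, and let $0<\varepsilon<1$. There is a count weight $w$ of finite rank for $\Phi_d$, independent of $n$, such that:*

1. *$Z_n[w]$ has circuits of size $O(n\log n)$, and monotone circuits of size $O(n^d)$ given by (1).*
2. *For all large $n$ and all $w'$ with $n^{-c}w\le w'\le w$, every monotone circuit for $Z_n[w']$ has size at least $n^{d-\varepsilon}$.*

*Proof.* Apply Theorem 1 with $\varepsilon/2$ and $c+1$. For each large power of two $q$ it gives a function
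$$T_q=\Big(\sum_{t=1}^r\prod_{i=1}^df^{(q)}_{t,i}\Big)^2,$$
with the same $r$ for all $q$. Define $f_{t,i}(k)=f^{(q)}_{t,i}(k-q)$ for $q\le k<2q$, and $f_{t,i}(k)=0$ for the finitely many remaining $k$. Put
$$w(\mathbf k)=\Big(\sum_{t=1}^r\prod_{i=1}^df_{t,i}(k_i)\Big)^2.$$
This weight is nonnegative and has rank at most $r^2$, so Lemma 1 and (1) give part 1.

Given a large $n$, choose the power of two $q$ with $2dq\le n<4dq$, and let $W=\{q,\dots,2q-1\}$. On $W^d$ the weight $w$ is a copy of $T_q$, and $n^{-c}\ge q^{-c-1}$. By Corollary 1 and Theorem 1, a monotone circuit of size $s$ for $Z_n[w']$ satisfies $s+n=\Omega(q^{d-\varepsilon/2})$. Since $d-\varepsilon>1$, part 2 follows. ∎

## 5 WFOMC for Polynomial Weights

The weight of Theorem 2 is given by random tables. We next show that a squared polynomial, like the first weight in Example 1, can also be hard.

There are infinitely many 3-regular bipartite graphs with second eigenvalue at most $2\sqrt2$ [19]. In such a graph on $t$ vertices, every set $U$ of at most $t/2$ vertices has at least $(3-2\sqrt2)|U|/2\ge|U|/12$ outgoing edges. Let $H$ be one of these graphs, on the vertex set $[t]$ with $t\ge8$. Put $d=t+1$ and
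$$Q(\mathbf k)=\sum_{ij\in H}k_ik_j-2nk_d,\qquad w_H(\mathbf k)=\prod_{j=1}^t\big(Q(\mathbf k)-2jn\big)^{4t}.$$
Since $n=k_0+\dots+k_d$, this is the square of a fixed integer polynomial in the cardinalities.

**Theorem 3.** *There is an absolute constant $\gamma>0$ such that, for every sufficiently large graph $H$ as above, $Z_n[w_H]$ has circuits of size $O(n\log n)$ but requires monotone circuits of size $n^{\gamma d}$ for all large $n$.*

*Proof.* The upper bound is Lemma 1. For the lower bound, put $q=\lfloor n/d\rfloor$ and $W=\{0,\dots,q-1\}$. Let $T$ be as in Corollary 1, and take a monotone circuit of size $s$ for $F_T$. We may assume $s\le n^t$.

Let $\Gamma=\{\mathbf k\in W^d:|Q(\mathbf k)|\le n\}$. The quadratic form $\sum_{ij\in H}k_ik_j$ lies between 0 and $\frac32n(q-1)$. So every choice of $k_1,\dots,k_t$ extends to an element of $\Gamma$, and $\Gamma$ has density at least $1/q$ in $W^d$.

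On $\Gamma$ we have $T\ge\Lambda:=n^{4t^2}$. In contrast,
$$|Q(\mathbf k)-2jn|\le\sqrt n\ \text{ for some }j\in[t]\ \Longrightarrow\ T(\mathbf k)=O(\Lambda n^{-2t}).\tag{6}$$

*Step 1: rectangles.* Let $g$ be a balanced node. For $\mathbf k,\mathbf k'\in\Gamma_g$, inequalities (2) and (3) give
$$\mathrm{in}_g(\mathbf k)/\mathrm{in}_g(\mathbf k')\le2s\max T/\Lambda=n^{O(1)}.$$
So $\Gamma_g$ splits into $O(\log n)$ classes, on each of which $\mathrm{in}_g$ varies by a factor of at most 2. For one class, let $R$ be the rectangle of all $\mathbf k\circ\mathbf k'$ with $\mathbf k,\mathbf k'$ in the class. On $R$,
$$T(\mathbf k\circ\mathbf k')\ge\tfrac12\,\mathrm{in}_g(\mathbf k')\,\mathrm{out}_g(\mathbf k')\ge\Lambda/(4s).$$
By (6), for large $n$ no tuple of $R$ has $Q$ within $\sqrt n$ of any of $2n,4n,\dots,2tn$.

*Step 2: a Fourier bound.* Let $\nu$ place mass $q^{-d}$ at $Q(\mathbf k)$ for each $\mathbf k\in R$. Both $I_g$ and its complement contain at least $t/4$ vertices of $H$, so at least $t/48$ edges cross between them. An edge of a cubic graph meets, or is joined by an edge to, at most 12 others. So the crossing edges contain an induced matching with $\mu=\lceil t/624\rceil$ edges.

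Fix all coordinates outside this matching. The only terms of $Q$ that involve free coordinates from both sides are the $\mu$ products along the matching. Therefore
$$|\hat\nu(\alpha)|\le(\|M_\alpha\|/q)^\mu,\qquad M_\alpha=\big(\exp(\mathrm i\alpha ab)\big)_{a,b\in W},$$
where $\|\cdot\|$ is the operator norm. Let $n^{-3/2}\le|\alpha|\le n^{-1/4}$. Bounding $\|M_\alpha M_\alpha^*\|$ by its absolute row sums, and summing over blocks of $\lfloor1/|\alpha|\rfloor$ consecutive integers, we get
$$\|M_\alpha\|^2\le\sum_{|u|<q}\min\Big(q,\frac1{|\sin(\alpha u/2)|}\Big)=O\Big((|\alpha|q+1)\Big(q+\frac{\log n}{|\alpha|}\Big)\Big)=O(n^{7/4}).$$
Hence $|\hat\nu(\alpha)|=O(n^{-\mu/8})$ in this range.

*Step 3: each class is small.* Fix a smooth probability density supported in $[-1,1]$, dilate it by $\sqrt n$, and let $f$ be its convolution with $\nu$. By Step 1, $f$ vanishes at $2n,4n,\dots,2tn$. The frequencies $|\alpha|>n^{-1/4}$ contribute $O(n^{-t})$ to $\int|\hat f|$, because the transform of the density decays faster than every power.

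Apply Lemma 4 on $[-2n,2tn]$ with $z=t$, $B=n^{-3/2}$ and $\eta=1/(t+1)$. It gives $f=O(n^{-\mu/8}+n^{-t/2})$ on that interval. So the class has density at most
$$\nu([-n,n])\le\int_{-2n}^{2n}f=O(n^{1-\mu/8}).$$

By Lemma 3, the $O(s\log n)$ classes cover $\Gamma$. Hence $s\ge n^{\mu/8-3}$ for large $n$, and Corollary 1 completes the proof. ∎

## 6 WFOMC for Cardinality Constraints

Finally we dispense with count weights. Arenas et al. [14] separate d-DNNF from its complement by a Boolean function on a 3-edge-coloured cubic expander, which asks that either none or all of the colours be violated. We use their idea with equalities between cardinalities.

Let $H$ be as in Section 5. By König's theorem, its edges split into three perfect matchings, which we call colours. For each vertex $p$, take unary predicates $A_{p,1},A_{p,2},A_{p,3}$, and binary predicates $R_{p,i,j}$ for $i\le j$. Let $\Psi_H$ be the conjunction of the sentences
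$$\forall x\forall y.\ R_{p,i,j}(x,y)\leftrightarrow A_{p,i}(x)\wedge A_{p,j}(y).$$
Let $\rho_i$ state that $|A_{p,i}|=|A_{p',i}|$ for every edge $pp'$ of colour $i$, and put
$$\rho=(\rho_1\leftrightarrow\rho_2)\wedge(\rho_2\leftrightarrow\rho_3).$$
Each predicate has its own variable as the weight of its true atoms, and false atoms have weight 1.

**Theorem 4.** *The symmetric WFOMC of $\Psi_H\wedge\rho$ has circuits of size $O(n^3)$, but requires monotone circuits of size $\Omega(n^{t/54})$, where $t$ is the number of vertices of $H$.*

*Proof.* Let $k_p\in\{0,\dots,n\}^3$ list the three unary cardinalities at $p$. The count is $\sum_{\mathbf k\models\rho}\prod_p\phi_p(k_p)$, where $\phi_p(k_p)$ is a monomial times three binomial coefficients. All values of the $\phi_p$ can be tabulated with $O(n^3)$ operations. In terms of indicators,
$$[\rho]=1-\sum_i[\rho_i]+\sum_{i<j}[\rho_i][\rho_j].$$
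Each term enforces at most two colours, and these form isolated vertices, disjoint edges or disjoint cycles. After the unconstrained cardinalities are summed out, each component is a number, an inner product, or the trace of a product of $(n+1)\times(n+1)$ matrices. This proves the upper bound.

The exponent vector at a vertex has the form $(k,(k_ik_j)_{i\le j})$ with $k\in\mathbb N^3$. These vectors form a Sidon set. Indeed, let $k-k'=u$ with $u_i\ne0$. Then $k_i^2-k_i'^2$ determines $k_i$ and $k_i'$, and $k_ik_j-k_i'k_j'=u_ik_j+k_i'u_j$ determines each $k_j$. By Lemma 2 it therefore suffices to consider $F_T$, with one index for each vertex and $T$ positive exactly on the tuples that satisfy $\rho$.

Let $\Gamma$ be the set of tuples that satisfy all three $\rho_i$. Such a tuple assigns one free value to each edge, so $|\Gamma|=(n+1)^{3t/2}$. A balanced node $g$ cuts some number $h\ge t/36$ of edges, and some colour $i$ has at most $h/3$ of them.

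Suppose $\mathbf k,\mathbf k'\in\Gamma_g$ agree on the cut edges of colour $i$. Then $\mathbf k\circ\mathbf k'$ satisfies $\rho_i$. By (2) and (3) it also satisfies $\rho$, and hence all three constraints. So $\mathbf k$ and $\mathbf k'$ agree on every cut edge. It follows that $|\Gamma_g|\le|\Gamma|\,(n+1)^{-2h/3}$, and at least $(n+1)^{t/54}$ balanced nodes are needed to cover $\Gamma$. ∎

## 7 Conclusion

For general count weights, no monotone circuit improves the exponent of the closed form of [1] in the worst case. This is so even for weights on which subtraction brings the cost down to $O(n\log n)$. Unbounded gaps in the exponent also occur for fixed polynomial weights, and for symmetric weights with cardinality constraints.

Our bounds concern the number of arithmetic operations in circuits without division, with the symmetric weights as inputs. Three questions remain open: whether the factor $n^\varepsilon$ can be removed, whether an explicit weight attains the exponent $d-\varepsilon$, and whether an unbounded gap exists for FO² with symmetric weights and no cardinality constraints.
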